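# The Worst-Case Regret of Temporal Concatenation with a Fixed Kernel Is Cubic in the Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal concatenation cuts the horizon of a Markov decision process (MDP) into blocks and solves each block separately. Song and Xu bound its regret by an exact-time quantity, the $\epsilon$-diameter. We determine how far this bound can be replaced by one in the usual expected-time diameter when rewards in $[0,\bar r]$ vary with time. Consider fixed transition kernels with diameter at most $D$ and all positive probabilities at least $p\le 1/4$. For large $D$ and long blocks, the worst-case regret per cut is $\Theta(\bar rD^3/p)$. The upper bound needs no aperiodicity and does not involve the number of states. The lower bound holds for every architecture that ignores the rewards of later blocks. For stochastic graph traversal with a fixed noise level $\xi$, the exponent of $D$ is 2 when $\xi<1/2$ and 3 when $\xi\ge1/2$. If the probabilities may also vary with time, staying at least $1/3$ on a fixed aperiodic graph, the worst-case regret of a single cut is $\bar r\,2^{\Theta(D^2)}$.

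## 1 Introduction

Temporal concatenation, introduced by Song and Xu [1], splits a finite-horizon MDP along the time axis, solves the pieces in parallel, and runs the resulting policies one after another. They prove that one cut costs at most $\bar r\tau_\epsilon/(1-\epsilon)$. Here $\bar r$ bounds the rewards, and $\tau_\epsilon$ is the time needed to steer any state distribution to within $\epsilon$ of any other *at a prescribed instant*.

The requirement of exact timing makes $\tau_\epsilon$ difficult to estimate, and [1] lists sharp bounds on it as an open direction. A more familiar parameter is the diameter $D^*$ of [2], the largest optimal expected travel time between two states. It is computed by solving shortest path problems, and it bounds the regret when nothing varies with time.

In many applications, however, the dynamics are fixed while the prices change. For this setting, Appendix B of [1] shows that two initial states can have very different values even though $D^*=1$. That example has no decisions and hence no regret, so it leaves the following question open:

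*When rewards vary with time, does $D^*$ control the regret of temporal concatenation, and at what rate?*

**Preview of main results.** The table gives the worst-case regret per cut, in units of $\bar r$, over instances of diameter at most $D$. It applies to large $D$ and sufficiently long blocks. The first row is known [1, 2]. The $\xi$-SGT kernels are the stochastic graph traversal models of [1], recalled in Section 2.

| What varies with time | Transitions | Worst-case regret |
|---|---|---|
| nothing | arbitrary | $\Theta(D)$ |
| rewards | $\xi$-SGT, fixed $\xi<1/2$ | $\Theta(D^2)$ |
| rewards | $\xi$-SGT, $\xi\ge1/2$ | $\Theta(D^3/(1-\xi))$ |
| rewards | positive probabilities $\ge p$, where $p\le1/4$ | $\Theta(D^3/p)$ |
| rewards and probabilities (one cut) | fixed aperiodic graph, positive probabilities $\ge1/3$ | $2^{\Theta(D^2)}$ |

Over the aperiodic kernels in the fourth row, we also show that the bound of [1] has worst-case order $D^4/p$. In this worst-case sense it can be improved by a factor of order $D$, and by no more.

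**Organization.** Section 2 gives the model. Section 3 states the results and discusses earlier work. Section 4 describes the examples behind the lower bounds, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $[n]=\{0,\dots,n-1\}$ and $x^+=\max\{x,0\}$, and we set $1/0=\infty$. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

## 2 Problem Formulation and Performance Metric

### 2.1 System Set-up

The state and action sets are finite, and the horizon is $[T]$. The state at time $t$ is $S_t$. Taking action $a$ in state $s$ at time $t$ earns a mean reward $r_t(s,a)\in[0,\bar r]$ and leads to state $y$ with probability $P(y|s,a)$. Except in Theorem 4 and its example, the kernel $P$ does not depend on time. Its smallest positive entry is $p_{\min}$. Its *transition graph* has an edge $(s,y)$ whenever $P(y|s,a)>0$ for some $a$.

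The *diameter* is
$$D^*=\max_{s\ne z}\ \min_\pi\ \mathbb E^\pi\big[\min\{t:S_t=z\}\mid S_0=s\big].$$
Throughout, $D$ is a positive integer with $D^*\le D$. For each $z$, a single stationary policy reaches $z$ in mean time at most $D$ from every state [3]. *Going to $z$* means following this policy.

Let $q$ be the greatest common divisor of the lengths of closed walks in the transition graph. The states split into $q$ *cyclic classes*, which every policy visits in the same rotation. The kernel is *aperiodic* if $q=1$.

We use two notions from [1].

- A **$\xi$-SGT kernel**, $\xi\in(0,1)$, is built on a strongly connected directed graph with at least one self-loop. For each edge $(s,y)$, some action moves $s$ to $y$ with probability at least $1-\xi$, and otherwise to another out-neighbor of $s$.
- The **$\epsilon$-diameter** $\tau_\epsilon$ is the least $t$ such that, from any starting time, any distribution can be brought within total variation distance $\epsilon$ of any other in exactly $t$ steps.

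The condition defining $\tau_\epsilon$ holds if and only if, for all $s$ and $z$, some policy started at $s$ is at $z$ after exactly $t$ steps with probability at least $1-\epsilon$. Necessity follows by taking point masses. For sufficiency, draw $z$ from the target distribution $\nu$ and maximize the probability of ending at $z$. The final distribution then dominates $(1-\epsilon)\nu$.

### 2.2 Temporal Concatenation

Fix cut times $0=T_0<T_1<\dots<T_K=T$, which divide the horizon into $K$ blocks.

**Definition 1 (Temporal concatenation).** In each block, the policy $\pi_{\rm TC}$ maximizes the expected reward of that block, from every initial state.

**Definition 2 (Causal architecture).** An architecture is a rule that assigns a policy to each instance. It is *causal* if, for every $k$, its behavior before time $T_k$ does not depend on the rewards from time $T_k$ onward.

Temporal concatenation is causal. So is any variant that randomizes, passes information forward in time, or adds terminal values computed from the kernel.

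### 2.3 Performance Metric

The *regret* of an architecture is the optimal expected total reward minus the expected total reward of its policy. We write $\Delta$ for the regret of temporal concatenation.

## 3 Main Results

Define
$$\Phi(D,\xi)=D^2\min\left\{\frac{D}{1-\xi},\ \frac1{(1-2\xi)^+}\right\}.$$
Note that $\Phi(D,\xi)\ge D^2$.

**Theorem 1 (Upper bound).** *Let the kernel be fixed, with $D^*\le D$. For all horizons, cut times, rewards and initial distributions,*
$$\Delta\le C(K-1)\,\bar r\,D^3/p_{\min}.$$
*If the kernel is $\xi$-SGT, then also $\Delta\le C(K-1)\,\bar r\,\Phi(D,\xi)$.*

The next result shows that the first bound is sharp, and that the second is sharp when $\xi$ is bounded away from zero.

**Theorem 2 (Lower bound).** *Let $\xi\in(0,1)$ and let $D\ge6400/\xi$ be an integer. There is a $\xi$-SGT kernel with $D$ states, three actions and $D^*\le D$ that has the following property. If every block has length at least $10\,\Phi(D,\xi)$, then for every causal architecture and initial distribution, some reward sequence yields regret at least*
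$$c\,\xi\,(K-1)\,\bar r\,\Phi(D,\xi).$$
*For $\xi=1-p$ with $p\le1/4$, this kernel has $p_{\min}=p$, and the bound is of order $(K-1)\bar rD^3/p$.*

In particular, no bound in terms of $\bar r$, $K$, $D^*$ and the numbers of states and actions is possible. In [1], the value $\xi=1/2$ appears as the limit of an argument for undirected graphs. Theorems 1 and 2 show that, for the full $\xi$-SGT class, the growth rate of the regret changes at that value.

We next give the worst-case size of the bound in [1].

**Theorem 3 ($\epsilon$-Diameter).** *Every fixed aperiodic kernel with $D^*\le D$ satisfies*
$$\tau_\epsilon\le CD^3/p_{\min}\qquad\text{for }\epsilon=1-\tfrac1{2D+2}.$$
*Hence $\inf_\epsilon\tau_\epsilon/(1-\epsilon)=O(D^4/p_{\min})$. Conversely, for every $p\le1/4$ and $D\ge9$, some aperiodic kernel with $D^*\le D$ and $p_{\min}=p$ has $\tau_\epsilon/(1-\epsilon)\ge cD^4/p$ for all $\epsilon\in[0,1)$.*

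Finally, a fixed transition graph cannot take the place of a fixed kernel.

**Theorem 4 (Time-varying probabilities).** *Consider time-varying kernels that share one strongly connected aperiodic transition graph and have all positive probabilities at least $1/3$. Suppose that, from every time and state, every state can be reached in mean time at most $D$. Let $K=2$ and $T_1=T/2$.*

*(a) If $T\ge2(D^2+1)$, then $\Delta\le\bar r(D^2+1)3^{D^2+1}$.*

*(b) Let $D\ge12$ be a multiple of 4, and let $h=2^{D^2/8-D/2-2}$. For every even $T\ge2h$, some such instance has $\Delta\ge\bar r(h/2-1)$.*

Part (a) follows from the bound of [1] and a known fact about graphs. Part (b) shows that its exponent has the right order.

### 3.1 Related Work

The closest work is [1]. Its lower bound is linear in the diameter and concerns temporal concatenation itself. Its estimate of $\tau_\epsilon$ for directed $\xi$-SGT kernels leads to a regret bound exponential in the graph diameter. Our reduction of regret to differences of values follows [1].

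Exact timing also arises in online learning, where the learner must move onto the trajectory of a new policy. Dekel and Hazan [4] treat deterministic kernels. Chandrasekaran and Tewari [5] show that such a switch takes mean time $O(D^2)$ if some state has a *noiseless* self-loop. Theorem 1 needs no self-loop, and Theorem 2 shows that the quadratic rate fails when the loop is noisy.

Neufeld [6] and Shen [7] proved that a strongly connected aperiodic digraph of diameter $d$ has a walk of each length $t\ge d^2+1$ between any two vertices. Theorem 3 is a stochastic counterpart of this result. Doyen and van den Bogaard [8] bound exact-time probabilities in MDPs in terms of $p_{\min}$ and the number of states.

Our upper bound involves hitting a moving target. For uncontrolled chains, this problem has been studied in the reversible case [9], in relation to mixing [10], and for lazy walks on Eulerian digraphs [11]. One step of our proof uses the path method for Poincaré inequalities [12].

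The mechanisms in our examples also have precedents for uncontrolled chains. Cubic mixing on a cycle with localized randomness occurs in card shuffling [13], and time-varying transitions can trap a random walk [14]. The examples below add control, which is needed for any regret to arise, while keeping the diameter small.

## 4 Examples

### 4.1 A Ring with One Noisy Junction

**Definition 3 (Ring kernel).** Let $M\ge3$, $\alpha=1-\xi$ and $\beta=\min\{\xi,1-\xi\}$. The kernel $\mathcal R(M,\xi)$ has state space $\mathbb Z_M$. Every state $s\ne0$ moves to $s+1$ under every action. At state $0$, the transition probabilities are as follows.

| Action | to $0$ | to $1$ | to $2$ |
|---|---|---|---|
| $a_0$ | $0$ | $1$ | $0$ |
| $a_+$ | $\alpha$ | $1-\alpha-\beta$ | $\beta$ |
| $a_-$ | $\beta$ | $1-\alpha-\beta$ | $\alpha$ |

This is a $\xi$-SGT kernel. Playing $a_0$ shows that $D^*\le M$.

Define the *lag* at time $t$ as $t-S_t \bmod M$. It changes only at state $0$, by $+1$, $0$ or $-1$ according to the three columns. Every state is easy to reach, but a prescribed lag is not. When $\xi\ge1/2$, the controller can only freeze the lag or let it diffuse, and it gets about one opportunity per lap.

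**Lemma 1 (Steering the lag).** *The following hold in $\mathcal R(M,\xi)$.*

*(a) Any prescribed lag can be reached in mean time at most $\Phi(M,\xi)$, and then kept forever.*

*(b) Let $Y_i\in\mathbb Z$ be the sum of the changes in the lag over $i$ steps, and let $n_t=(1+2t/M)/\xi$. Under every policy and from every state,*
$$\mathbb E\max_{i\le t}|Y_i|\le(1-2\xi)^+n_t+2\sqrt{2(1-\xi)n_t}.$$
*If $\xi\ge1/2$, then also $\mathbb EY_t^2\le2(1-\xi)n_t$.*

### 4.2 A Rotating Trap

**Definition 4 (Rotating trap).** Let $m\ge6$ be even. The states are $\mathbb Z_{m^2}$, and the actions are $\eta\in\{-1,0,1\}$. The *offset* at time $t$ is $\ell_t=S_t-mt \bmod m^2$, and $|\ell|$ denotes the cyclic distance from $\ell$ to $0$. Action $\eta$ moves $s$ to $s+m+\eta$, with one exception. If $|\ell_t|\ge m$ and $|\ell_t+\eta|>|\ell_t|$, it does so with probability $1/3$ and otherwise moves to $s+m-\eta$.

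The transition graph is the same at all times. Its walks of length $t$ from a given state end in an interval of $2t+1$ consecutive residues, so it is strongly connected and aperiodic.

**Lemma 2 (Escaping the trap).** *From every time and state, every state can be reached with certainty within $2m$ steps. If $\ell_u=0$, then every policy satisfies*
$$\mathbb P(\ell_{u+t}=m^2/2)\le(1+2^mt)\,2^{-m^2/2}.$$

## 5 Conclusion

For a fixed kernel, the $\epsilon$-diameter in the regret bound can be replaced by $(D^*)^3/p_{\min}$, and no causal architecture has a better worst-case guarantee. Once the probabilities vary with time, a small expected-time diameter no longer prevents exponential regret, even on a fixed graph.

Our lower bound for fixed kernels uses $D$ states. We have not determined the sharp rate when the number of states is much smaller than $D$, nor the sharp dependence on $\xi$ as $\xi\to0$.

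# Appendices

## A Proofs of Main Results

We begin with an outline.

*Upper bound.* We study the amount by which a state's value falls short of the best value at the same time. Let $H$ be the largest such deficit, and follow the deficit of one fixed state over time. A quadratic variation estimate shows that this sequence is nearly invariant under a set of short time shifts, so it stays above $H/2$ in all but a few time windows. We then let delayed copies of one trajectory chase the best state. Outside the exceptional windows, each lap has a good chance of dropping some copy's deficit to zero. The same estimate limits how often this can happen.

*Lower bound.* Each block rewards a randomly chosen lag on the ring, for a period too short to steer there. Only a policy that prepares during the previous block can collect most of this reward.

### A.1 Proof of Theorem 1

**Definition 5.** A *deficit function* is a family $W_t(s)\ge0$, $t\ge0$, that vanishes for all large $t$ and satisfies:

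- **(W1)** $W_t(s)\le1+\sum_yP(y|s,a)W_{t+1}(y)$ for all $t,s,a$;
- **(W2)** at every time $t$, each cyclic class contains a zero of $W_t$.

**Lemma 3.** *Every deficit function is at most $CD^3/p_{\min}$. For a $\xi$-SGT kernel, it is also at most $C\,\Phi(D,\xi)$.*

We first deduce the theorem. Let $V_t$ be the optimal value-to-go, with $V_t=0$ for $t\ge T$. Define
$$\bar r\,W_t(s)=\max\{V_t(s'):s'\text{ in the class of }s\}-V_t(s).$$
Property (W2) is immediate. Property (W1) follows from two facts. First, $V_t(s)\ge\sum_yP(y|s,a)V_{t+1}(y)$. Second, the maximum of $V_t$ on a class exceeds the maximum of $V_{t+1}$ on the next class by at most $\bar r$.

Given $S_{T_{k-1}}=s$, the class of $S_{T_k}$ does not depend on the policy. Since $\pi_{\rm TC}$ maximizes the reward of block $k$,
$$V_{T_{k-1}}(s)\le\mathbb E^{\pi_{\rm TC}}\big[\text{reward of block }k+V_{T_k}(S_{T_k})\ \big|\ S_{T_{k-1}}=s\big]+\bar r\max_{y}W_{T_k}(y).$$
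The last term vanishes for $k=K$. Taking expectations and summing over $k$ gives $\Delta\le(K-1)\bar r\max W$, and Theorem 1 follows.

It remains to prove Lemma 3. Let $H=\max W$. After discarding an initial interval of time, we may assume that $W_0(s_0)=H$ for some state $s_0$. We may also assume $H\ge1000D$, since otherwise there is nothing to prove. Put $N=\lfloor H\rfloor$.

**Step 1: Quadratic variation.** Let $(S_t)$ follow any policy, possibly history-dependent, and fix a delay $j\ge0$. The kernel does not depend on time, so (W1) makes $W_{t+j}(S_t)+t$ a submartingale. Its increments are bounded.

For stopping times $\theta\le\theta'$ of finite mean, put $X=W_{\theta+j}(S_\theta)$ and $X'=W_{\theta'+j}(S_{\theta'})$. Optional stopping gives
$$X\le\mathbb E[X'+\theta'-\theta\mid\mathcal F_\theta],\tag{1}$$
where $\mathcal F_\theta$ is the history up to time $\theta$. Since $(X'-X)^2=X'^2-X^2+2X(X-X')$ and $0\le X\le H$,
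$$\mathbb E(X'-X)^2\le\mathbb EX'^2-\mathbb EX^2+2H\,\mathbb E(\theta'-\theta).\tag{2}$$

Now suppose that $S_0=S_{\theta'}=x$ and $\mathbb E\theta'\le2D$. Apply (2) with delay $u$ to the pairs $(0,\theta)$ and $(\theta,\theta')$, and add. Dropping the second square gives
$$\mathbb E\big(W_{u+\theta}(S_\theta)-W_u(x)\big)^2\le\mathbb EW_{u+\theta'}(x)^2-W_u(x)^2+4DH.$$
By telescoping, $\sum_{u\in[N]}\big(W_{u+\theta'}(x)^2-W_u(x)^2\big)\le\theta'H^2$. Therefore
$$\mathbb E\sum_{u\in[N]}\big(W_{u+\theta}(S_\theta)-W_u(x)\big)^2\le6DH^2.\tag{3}$$
Taking one action $a$ at $x$ and then going back to $x$, with $\theta=1$, we obtain for every edge $(x,y)$
$$\sum_{u\in[N]}\big(W_{u+1}(y)-W_u(x)\big)^2\le\frac{6DH^2}{P(y|x,a)}.\tag{4}$$

**Step 2: Windows.** Fix a state $o$ and write $w_u=W_u(o)$. Let $\mathcal C_t$ be the cyclic class occupied at time $t$ by trajectories started from $s_0$ at time $0$. Call a time $u$ *admissible* if $o\in\mathcal C_u$. The admissible times form one residue class modulo $q$. Call $u$ *low* if it is admissible and $w_u<H/2$.

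Let $N_1=6D\lfloor H/(60D)\rfloor$, and divide $[N_1]$ into consecutive *windows* of length $6D$. A window is *bad* if it contains a low time. Let $B$ be the number of bad windows.

Every window contains an admissible time $u$ with $w_u\ge3H/4$. To see this, start from $s_0$, act arbitrarily until the first time $t$ of the window, and then go to $o$, arriving at time $\theta$. We have $\mathbb E(\theta-t)\le D$, and (1) gives $\mathbb E[H-w_\theta]\le t+D\le H/10$. By Markov's inequality, $\theta$ misses the window with probability at most $1/6$, and $w_\theta<3H/4$ with probability at most $2/5$. Some outcome avoids both events. Consequently,
$$\text{each bad window contains times }u\equiv v\ (\mathrm{mod}\ q)\text{ with }w_u-w_v\ge H/4.\tag{5}$$

**Step 3: Chasing the best state.** We claim that
$$H\le2300D^2+180DB.\tag{6}$$
Start at $o$ at an admissible time below $6D$, and run a sequence of *laps*. In a lap that begins at time $u$:

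1. use (W2) to choose $z\in\mathcal C_{u+2D}$ with $W_{u+2D}(z)=0$;
2. go to $z$;
3. take one arbitrary step, and go to $o$.

Begin a new lap whenever the current time is below $N_1-2D$. At any moment, the current lap has conditional mean remaining length at most $2D+1\le3D$. Thus the total duration is at least $N_1-8D$, and its mean is at most $H$.

For each delay $j\in\{0,\dots,2D\}$, sum (2) over the outward and return legs of all laps. The expected sum of squared increments is at most $3H^2$ for each delay, and so at most $9DH^2$ over all delays.

Call a lap beginning at $u$ *clean* if $[u,u+2D]$ contains no low time. Given the past, its outward leg has length $\lambda\le2D$ with probability at least $1/2$. In that event, put $j=2D-\lambda$. Since $z$ lies in both $\mathcal C_{u+\lambda}$ and $\mathcal C_{u+2D}$, the delay $j$ is a multiple of $q$. Hence $u+j$ is admissible.

For this delay, the outward leg of a clean lap takes the deficit from $w_{u+j}\ge H/2$ to $W_{u+2D}(z)=0$. Each clean lap therefore contributes at least $H^2/8$ to the sum of squares in conditional expectation. The expected number of clean laps is at most $72D$, and their expected total duration is at most $216D^2$.

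Every other lap begins in a bad window or in the window just before one. The laps that begin in any given window have expected total duration at most $6D+3D$. It follows that
$$H/10-14D\le N_1-8D\le216D^2+18DB,$$
which proves (6).

**Step 4: Time shifts that nearly preserve $w$.** Fix a state $x$. Go from $o$ to $x$ and back, and let $\theta$ be the arrival time at $x$. Then $\mathbb E\theta\le D$, and (3) holds. Divide these two bounds by their right-hand sides and add them. Some value $b_x$ of $\theta$ makes the resulting sum at most 2, so
$$0\le b_x\le2D,\qquad\sum_{u\in[N]}\big(W_{u+b_x}(x)-w_u\big)^2\le12DH^2.\tag{7}$$

For an edge $(x,y)$, put $g=g_{xy}=b_x+1-b_y$. Then $|g|\le3D$, and
$$w_{u+g}-w_u=\big[w_{u+g}-W_{u+g+b_y}(y)\big]+\big[W_{u+b_x+1}(y)-W_{u+b_x}(x)\big]+\big[W_{u+b_x}(x)-w_u\big].$$
Since $N_1+2D\le N$, the bounds (4) and (7) give
$$\sum_{u:\ u,\,u+g\in[N_1]}(w_{u+g}-w_u)^2\le3\Big(12+\frac6{p_{\min}}+12\Big)DH^2\le\frac{90DH^2}{p_{\min}}.\tag{8}$$
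The left side is unchanged if $g$ is replaced by $-g$.

Along a closed walk, the numbers $g_{xy}$ add up to the length of the walk. Their greatest common divisor $e$ therefore divides $q$.

**Step 5: Counting bad windows.** Among the nonzero values $|g_{xy}|$, choose $g_1,\dots,g_k$ so that $e_i=\gcd(g_1,\dots,g_i)$ decreases strictly to $e_k=e$. For $i\ge2$, let $m_i=e_{i-1}/e_i$. Then
$$m_i\ge2,\qquad\sum_{i\ge2}(m_i-1)\le\prod_{i\ge2}m_i\le g_1\le3D.$$

Let $u\equiv v\pmod q$ lie in a window $J$. Since $g_i$ generates the cyclic group $e_i\mathbb Z/e_{i-1}\mathbb Z$, which has order $m_i$, we can write
$$v-u\equiv\sum_{i\ge2}c_ig_i\pmod{g_1},\qquad0\le c_i<m_i.$$

We join $u$ to $v$ inside $J$ as follows. Call the first $g_1$ times of $J$ its *base*. Subtract $g_1$ from $u$ until the base is reached. Then, for each $i\ge2$, repeat the following $c_i$ times: add $g_i$, and subtract $g_1$ until the base is reached again. Finally, add $g_1$ until $v$ is reached. The path stays in $J$ because $g_1+g_i\le6D$.

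Each return to the base takes at most $\lceil3D/g_1\rceil\le6D/g_1$ steps, and there are at most $g_1$ returns. The initial and final parts take at most $6D$ steps each. Put $m_1=18D$. After erasing loops, we have a simple path with at most $m_i$ steps of size $g_i$, for every $i\ge1$.

Let $E_i(J)$ be the sum of $(w_{t+g_i}-w_t)^2$ over all $t$ with $t,t+g_i\in J$. By (5) and Cauchy–Schwarz, every bad window satisfies
$$H/4\le\sum_{i=1}^k\sqrt{m_iE_i(J)}.$$
Take the Euclidean norm over the bad windows. Minkowski's inequality and (8) give
$$\frac{H\sqrt B}4\le H\sqrt{\frac{90D}{p_{\min}}}\ \sum_{i=1}^k\sqrt{m_i}.$$
For $i\ge2$ we have $m_i\le3D\cdot2^{-(k-2)}$. Also $(k-1)2^{-(k-2)/2}\le3/2$ for all $k\ge1$. Hence
$$\sum_{i=1}^k\sqrt{m_i}\le\sqrt{18D}+\tfrac32\sqrt{3D}\le7\sqrt D.$$
It follows that $B\le10^5D^2/p_{\min}$. Together with (6), this proves the first assertion of Lemma 3.

**Step 6: $\xi$-SGT kernels.** Take $o$ to be a vertex with a self-loop. By (5) and Cauchy–Schwarz, each bad window contributes at least $H^2/(96D)$ to $\sum_{u\in[N]}(w_{u+1}-w_u)^2$. By (4) applied to the loop, this sum is at most $6DH^2/(1-\xi)$. Thus
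$$B\le576D^2/(1-\xi).\tag{9}$$

Now suppose that $\xi<1/2$. For each out-neighbor $y$ of $o$, including $o$ itself, define
$$F(y)=\sum_{u\in[N]}|W_{u+1}(y)-w_u|.$$
Let $y^*$ maximize $F$, let $a$ be the action associated with the edge $(o,y^*)$, and put $Q_u=\sum_yP(y|o,a)W_{u+1}(y)$. The action $a$ leads to $y^*$ with probability at least $1-\xi$, and otherwise to another out-neighbor. By the triangle inequality,
$$\sum_{u\in[N]}|Q_u-w_u|\ge(1-2\xi)F(y^*).$$

For an upper bound on the same sum, note that $Q_u-w_u\ge-1$ by (W1). Play $a$ at $o$ and then go back to $o$, arriving at time $\theta$. We have $\mathbb E\theta\le D+1$, and (1) gives $Q_u\le D+\mathbb Ew_{u+\theta}$. Telescoping yields
$$\sum_{u\in[N]}|Q_u-w_u|\le\sum_{u\in[N]}(Q_u-w_u+2)\le N(D+2)+(D+1)H\le5DH.$$
Therefore $F(o)\le F(y^*)\le5DH/(1-2\xi)$. Each bad window contributes at least $H/4$ to $F(o)$, so
$$B\le20D/(1-2\xi).\tag{10}$$
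Substituting (9) and (10) into (6) gives $H\le C\,\Phi(D,\xi)$. This proves Lemma 3 and Theorem 1. ∎

### A.2 Proof of Theorem 2

Use the kernel $\mathcal R(D,\xi)$. Write $\Phi=\Phi(D,\xi)$, and set $h=\lfloor\xi\Phi/12800\rfloor$. Since $D\ge6400/\xi$ and $\Phi\ge D^2$, we have $h\ge\xi\Phi/25600$ and
$$n_h=\frac{1+2h/D}{\xi}\le\frac{\Phi}{3200D}.$$
By Lemma 1(b) and the definition of $\Phi$,
$$\mathbb E\max_{i\le h}|Y_i|\le\frac D{3200}+\frac D{20}\le\frac D{10}.$$
Under any policy, the lag therefore moves a distance $D/5$ within $h$ steps with probability at most $1/2$.

Draw $L_1,\dots,L_{K-1}$ independently and uniformly from $\{0,\lfloor D/2\rfloor\}$. At each time $t\in[T_k,T_k+h)$, with $1\le k\le K-1$, give reward $\bar r$ if the lag equals $L_k$. All other rewards are zero.

A policy that knows these values can start steering toward $L_k$ at time $T_{k-1}+h$. It has at least $8\Phi$ steps before time $T_k$. By Lemma 1(a) and Markov's inequality, it succeeds with probability at least $7/8$, and it then keeps the lag through the reward period. The optimal expected reward is thus at least $\frac78(K-1)\bar rh$, for every choice of the $L_k$.

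Under a causal architecture, the lag at time $T_k$ is independent of $L_k$. The two possible values of $L_k$ are at cyclic distance at least $2D/5$ from each other. With probability at least $1/2$, the lag at time $T_k$ is therefore at distance at least $D/5$ from $L_k$. Given this event, the architecture earns nothing in that reward period with probability at least $1/2$. Its expected total reward, averaged over the $L_k$, is at most $\frac34(K-1)\bar rh$.

Some choice of the $L_k$ consequently gives regret at least $(K-1)\bar rh/8$, as required. When $\xi=1-p$ with $p\le1/4$, the positive probabilities are $p$, $1-2p$ and $1$, and $\Phi=D^3/p$. ∎

### A.3 Proof of Theorem 3

*Upper bound.* Fix a state $z$ and a time $t\ge1$. For $u\le t$, let $U_u(s)$ be the largest probability of being at $z$ at time $t$, given $S_u=s$.

Under the stationary policy that goes to $z$, with an arbitrary action at $z$ itself, the mean return time to $z$ is at most $D+1$. This policy therefore has a stationary distribution with mass at least $1/(D+1)$ at $z$. Starting from that distribution shows that $\max_sU_u(s)\ge1/(D+1)$ for every $u\le t$.

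Let $\phi(x)=(1-(D+1)x)^+$. Define $W_u(s)=(t-u)\phi(U_u(s))$ for $u\le t$, and $W_u=0$ afterward. There is only one cyclic class, so (W2) holds.

The function $\phi$ is convex and nonincreasing, and $U_u(s)\ge\sum_yP(y|s,a)U_{u+1}(y)$. Hence
$$\phi(U_u(s))\le\sum_yP(y|s,a)\,\phi(U_{u+1}(y)).$$
Since $\phi\le1$ on $[0,1]$, this implies (W1).

Lemma 3 now gives $t\,\phi(U_0(s))\le CD^3/p_{\min}$. For $t\ge2CD^3/p_{\min}$, we conclude that $U_0(s)\ge1/(2D+2)$ for all $s$ and $z$. This is the claimed bound on $\tau_\epsilon$.

*Lower bound.* Let $M=\lfloor D/3\rfloor$, and take $\mathcal R(M,1-p)$ with the action $a_0$ removed. The two remaining actions coincide, so this is an aperiodic Markov chain with $p_{\min}=p$.

A circuit from state $0$ around the ring has mean length at most $M+1$. It visits every state with probability $(1-2p)/(1-p)\ge2/3$. Thus $D^*\le(M-1)+\frac32(M+1)\le D$.

Suppose that $t=\tau_\epsilon$ is finite, where $\epsilon<1$. From a fixed initial state, every lag has probability at least $1-\epsilon$ at time $t$. This forces $t\ge\lfloor M/2\rfloor\ge M/3$, and hence $n_t\le7t/M$. By Lemma 1(b),
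$$(1-\epsilon)\frac{M^3}{81}\le(1-\epsilon)\sum_{i=0}^{\lfloor M/2\rfloor}i^2\le\mathbb EY_t^2\le\frac{14pt}M.$$
Therefore $t/(1-\epsilon)\ge cD^4/p$. ∎

### A.4 Proof of Theorem 4

(a) The common graph has diameter at most $D$. By [6, 7], any two states are joined by a walk of length exactly $D^2+1$. At every time, each edge can be traversed with probability at least $1/3$. Hence $\tau_\epsilon\le D^2+1$ for $1-\epsilon=3^{-(D^2+1)}$. Theorem 1 of [1] states that $\Delta\le\bar r\tau_\epsilon/(1-\epsilon)$ whenever $\tau_\epsilon\le T/2$, and the claim follows.

(b) Use the rotating trap with $m=D/2$, so that $h=2^{m^2/2-m-2}$. By Lemma 2, it satisfies the hypothesis on travel times. Start at offset $m^2/2$. Give reward $\bar r$ for having offset $0$ at time $T/2-1$, and for having offset $m^2/2$ at each time in $[T/2,T/2+h)$. All other rewards are zero.

Always playing $\eta=0$ earns $\bar rh$. On the other hand, $T/2-1\ge m^2/2$, so the reward of the first block can be collected with certainty. Temporal concatenation therefore has offset $0$ at time $T/2-1$ almost surely.

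By Lemma 2, it collects each later reward with probability at most $(1+2^mh)2^{-m^2/2}\le1/2$. Its expected total reward is at most $\bar r(1+h/2)$, which proves the claim. ∎

## B Proofs of Additional Theoretical Results

### B.1 Proof of Lemma 1

Call a step taken at state $0$ a *decision*.

(a) First choose $a_+$ or $a_-$ uniformly at random at each decision. The lag then performs a symmetric nearest-neighbor walk on $\mathbb Z_M$, moving with probability $\alpha+\beta\ge1-\xi$ per decision. It reaches any prescribed value after at most $M^2/(4(1-\xi))$ decisions on average.

If $\xi<1/2$, we can instead always play $a_+$. The lag has drift $1-2\xi$ per decision and cannot skip a value, so at most $M/(1-2\xi)$ decisions are needed on average.

Each decision is completed within $M$ steps of the previous one, or of the start. The better of the two strategies thus takes mean time at most $\Phi(M,\xi)$. Playing $a_0$ afterward keeps the lag fixed.

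(b) Each decision leaves state $0$ with conditional probability at least $1-\alpha=\xi$. Successive departures are at least $M-1\ge M/2$ steps apart. The expected number of decisions in $t$ steps is therefore at most $n_t$.

At a decision, the change in the lag has conditional mean at most $\alpha-\beta=(1-2\xi)^+$ in absolute value. Its conditional second moment is at most $\alpha+\beta\le2(1-\xi)$.

Write $Y$ as a predictable drift plus a martingale. The expected total absolute drift is at most $(1-2\xi)^+n_t$, and the martingale has second moment at most $2(1-\xi)n_t$ at time $t$. Doob's inequality gives the first bound. When $\xi\ge1/2$ the drift vanishes, which gives the second. ∎

### B.2 Proof of Lemma 2

From any offset, move toward $0$, continuing past it in the same direction if necessary, for at most $m-1$ steps. All of these moves are noiseless. They can set $S_t\bmod m$, which equals $\ell_t\bmod m$, to any value. Playing $\eta=0$ then visits every state in that residue class within $m-1$ further steps.

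For the second assertion, consider $2^{|\ell_t|}$. When $|\ell_t|\ge m$, no action increases its conditional mean, because $\frac13\cdot2+\frac23\cdot\frac12=1$. When $|\ell_t|<m$, it increases by at most $2^m$. Thus $\mathbb E\,2^{|\ell_{u+t}|}\le1+2^mt$, and Markov's inequality completes the proof. ∎
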